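\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\envy}{\operatorname{envy}}

\title{On Fairness, Stability and Truthfulness:\\ What Any Two Cost the Third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that doctors are divided into clusters of similar candidates, and that each hospital ranks only the clusters. Karni, Rothblum and Yona [ITCS 2022] showed how to match doctors to hospitals in this setting by a lottery that is stable and individually fair, up to an arbitrarily small error. They left open the question of incentives.

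We show that truthfulness cannot be added to their guarantees, and we measure how badly each of the three requirements must fail when the other two hold. The lower bounds apply to all mechanisms. Consider $n$ doctors, consisting of $k\ge1$ similar pairs and at least two doctors who are similar to no one.

\begin{itemize}
\item \textbf{Truthful and stable mechanisms.} On some input, a doctor envies a similar doctor by probability $1/2$. This is exactly optimal: Gale-Shapley with a single tie-breaking lottery never creates more envy.

\item \textbf{Fair and stable mechanisms.} On some input, each of $n-2k-1$ doctors can raise the probability of her first choice from $0$ to $1-2^{-k}$ by lying. This too is exactly optimal: we prove that under fractional deferred acceptance no lie gains more than $1-2^{-k}$. In the worst case over arbitrary cluster sizes, the optimal bound is $1-n^{-\Theta(n)}$.

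\item \textbf{Truthful and fair mechanisms.} On some input, the output is stable with probability at most $1/k$, while $1/n$ is always achievable. With three large clusters in place of the pairs, $\Omega(n^2)$ blocking pairs in expectation are unavoidable.
\end{itemize}

The lower bounds for pairs extend, with explicit losses, to mechanisms that meet the requirements only approximately. The lower bounds $1/2$ and $1-2^{-k}$ also hold when the strategic side is the hospitals.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Clearinghouses that assign residents to hospitals, or students to schools, make decisions that shape careers. They usually rely on the algorithm of Gale and Shapley \cite{GS62}, for two reasons. Its output is \emph{stable}: no doctor and hospital would both gain by leaving their partners for each other. It is also \emph{truthful} for the proposing side: a doctor cannot gain by misreporting her preferences \cite{DF81,Rot82}.

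Karni, Rothblum and Yona \cite{KRY22} brought a third requirement to this setting, \emph{preference-informed individual fairness} (PIIF) \cite{DHP12,KKRY20}. Their positive results concern \emph{proto-metrics}, which divide the doctors into clusters of equally qualified candidates. There, PIIF asks that no doctor envy the lottery given to another member of her cluster. They found that Gale-Shapley with random tie-breaking violates PIIF, even when every hospital is indifferent within every cluster. They then designed two algorithms that are fair and stable up to an arbitrarily small error.

These guarantees refer to the \emph{reported} preferences. If lying pays, then a doctor who knows how to lie can do better than one who does not, and a lottery that is fair on paper need not be fair to the people involved. Incentive compatibility was left as an open question in \cite{KRY22}.

\subsection{This Work: Adding Truthfulness}

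There is some reason to hope for all three properties. If no two doctors are similar, Gale-Shapley has them all. If all doctors are similar, a uniformly random matching has them all. We show that one similar pair among four doctors already rules this out, and we determine the size of the conflict. A \emph{pair metric} is a proto-metric whose clusters are pairs or singletons. Our contributions are the following.

\begin{itemize}
\item \textbf{The unfairness of Gale-Shapley is forced by truthfulness.} Given one pair and two singletons, every truthful and stable mechanism has envy $1/2$ on some input. Gale-Shapley with one lottery shared by all hospitals has envy at most $1/2$ under every proto-metric (Theorems \ref{thm:envy} and \ref{thm:stb}).

\item \textbf{The exact manipulability of fair and stable mechanisms.} This is our main result. Under a pair metric with $k$ pairs and at least two singletons, the smallest worst-case gain from lying that a fair and stable mechanism can achieve is exactly $1-2^{-k}$ (Theorems \ref{thm:manip} and \ref{thm:cutoff}). The case $k=0$ is the classical truthfulness theorem. With $k=\lceil\log_2 n\rceil$, there is one input on which all but $O(\log n)$ doctors can each raise their chance of their first choice from $0$ to $1-1/n$, whichever fair and stable mechanism is used.

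\item \textbf{Truthful and fair mechanisms are far from stable.} With $k$ pairs and a singleton, such a mechanism cannot guarantee a stable outcome with probability above $1/k$. For $n=2k+1$ this is tight up to a factor of $2+1/k$. With three large clusters, it must sometimes leave $\Omega(n^2)$ blocking pairs in expectation (Theorems \ref{thm:instab}--\ref{thm:shift}).

\item \textbf{Robustness.} Each lower bound for pairs allows errors in the other two requirements. In particular, by the guarantees proved in \cite{KRY22}, both of its algorithms with error parameter $\tau$ admit a gain of $1-O(\sqrt\tau)$ in markets of size $O(\log(1/\tau))$ (Corollary \ref{cor:approx}). The lower bounds $1/2$ and $1-2^{-k}$ also hold for the hospitals' incentives (Section \ref{sec:hospitals}).
\end{itemize}

The barriers in \cite{KRY22} concern a class of local algorithms, and they need unfair hospitals or general metrics. The bounds here hold for all mechanisms, inside the setting of that paper's positive results.

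\subsection{Related Work}

Fair and stable lotteries under coarse priorities go back to Kesten and \"Unver \cite{KU15}, who introduced \emph{fractional deferred acceptance} and observed that it can be manipulated. The doctors-first algorithm of \cite{KRY22} runs the same process and stops it early. Later work includes \cite{Han24,CS25,IK26}. The mechanism in our main upper bound is that of \cite{KU15}. What is new is the bound on its manipulability, and the fact that no fair and stable mechanism does better.

Several impossibility theorems for stable matching with ties rely on an \emph{efficiency} requirement. Erdil and Ergin \cite{EE08} showed that truthfulness is incompatible with choosing an efficient matching among the stable ones. Versions for lotteries are due to Aziz and Brandl \cite{AB22} and to Aziz, Bir\'o, Cs\'aji and Demeulemeester \cite{ABCD26}. Others strengthen the incentive requirement: Kojima \cite{Koj10} showed that no stable mechanism is non-bossy, and Kuwahara and Sugano \cite{KS26} study how unstable group strategy-proof mechanisms must be. We assume neither efficiency nor any group incentive property.

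The closest results concern one-sided random assignment \cite{BM01}. There, truthfulness and envy-freeness are incompatible with ex-post efficiency \cite{Nes17}, and even with unanimity \cite{SP20,BE23}. Basteck and Ehlers \cite{BE23} showed that, under a non-wastefulness condition, unanimity can be guaranteed with probability $2/n$ and no more. They also showed that with outside options even weak non-wastefulness is impossible. Since stability can encode non-wastefulness, their work already points to a qualitative incompatibility in our model when some cluster is large enough. One-sided arguments cannot give our bounds for pairs, because for two agents random serial dictatorship is truthful, envy-free and ex-post efficient. We do borrow from these papers the technique of alternating truthfulness and envy-freeness along a sequence of profiles.

\subsection{Measuring the Three Requirements}

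We measure all three failures in units of probability. A \emph{prefix} of a doctor's list is the set of her top few hospitals. A mechanism is \emph{$\delta$-PIIF} if a similar doctor is never more likely than she is, by more than $\delta$, to be placed in one of her prefixes. It is \emph{$\eps$-truthful} if no lie raises her probability of a prefix by more than $\eps$. It is \emph{$\tau$-stable} if its output has a blocking pair with probability at most $\tau$. The first and third notions are those of \cite{KRY22}.

\subsection{Truthfulness Forces Unfairness}

\begin{theorem}[Informal]
If there are a pair and two singletons, the least worst-case envy of a truthful and stable mechanism is $1/2$.
\end{theorem}

\begin{proof}[Proof sketch]
We extend the three-doctor example of \cite{KRY22}. Similar doctors $a$ and $b$ both want hospital $A$. When their lists are identical, one of them, say $b$, gets $A$ with probability at least $1/2$. Now change $b$'s second choice, so that on losing $A$ she would displace a third doctor, who would then claim $A$. By truthfulness, $b$ keeps her chance of $A$. By stability, $a$ now has none. For the upper bound, a doctor can envy a similar doctor only when she loses the lottery to her.
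\end{proof}

\subsection{The Best Incentives under Fairness and Stability}

\begin{theorem}[Informal]
Under a pair metric with $k$ pairs and at least two singletons, the least worst-case gain from lying in a fair and stable mechanism is $1-2^{-k}$.
\end{theorem}

\begin{proof}[Proof sketch]
In the lower bound, if doctor $j$ does not take her second choice, the vacancy travels down a line of $k$ pairs. Each pair either passes it on, or diverts it to free $j$'s first choice. Fairness makes these two outcomes equally likely. So a $2^{-k}$ fraction of the vacancies runs off the end of the line, and $j$ is left with neither hospital. If $j$ is truthful, that outcome is unstable. The vacancy can therefore never be created, and $j$ never gets her first choice. If she hides her second choice, the vacancy is always created, and she gets her first choice with probability $1-2^{-k}$.

For the upper bound, let $\rho$ be the probability that $j$ is matched if she lists only a prefix $S$. No lie gets her into $S$ with probability above $\rho$, and if $\rho=1$ then the truth does as well. Finally, $1-\rho$ is a coordinate of the solution to an integer linear system whose determinant is at most $2^k$. So it is either zero or at least $2^{-k}$.
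\end{proof}

\subsection{Truthful and Fair Mechanisms Are Rarely Stable}

\begin{theorem}[Informal]
If there are $k$ pairs and a singleton, every truthful and fair mechanism has an input on which it is stable with probability at most $1/k$.
\end{theorem}

\begin{proof}[Proof sketch]
Truthfulness and fairness together imply that a pair cannot change its probability of a common prefix, even if both members rewrite the rest of their lists. We build an input on which each of the $k$ pairs can, by such a rewriting, obtain the same hospital $A$ in every stable matching. One of the pairs starts with probability at most $1/k$ of getting $A$.
\end{proof}

\paragraph{Organization.} Section \ref{sec:defs} gives the definitions. Sections \ref{sec:envy}, \ref{sec:manip} and \ref{sec:instab} prove the three groups of results. Section \ref{sec:hospitals} treats the hospitals' incentives, and Section \ref{sec:open} lists open questions. Appendix \ref{app:large} extends the main lower bound to large clusters.

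\section{Definitions and Problem Formulation}\label{sec:defs}

There is a set $\D$ of $n$ doctors and a set $\Hs$ of $n$ hospitals. A \emph{proto-metric} is a pseudometric on $\D$ with values in $\{0,1\}$, or equivalently a partition of $\D$ into \emph{clusters}. Doctors in the same cluster are \emph{similar}. Clusters of size one and two are \emph{singletons} and \emph{pairs}, and a \emph{pair metric} has no other clusters. We identify a singleton with its member.

A \emph{matching} is a bijection between $\D$ and $\Hs$. A doctor, and also her cluster, \emph{holds} the hospital to which she is matched. An \emph{allocation} $\pi$ is a distribution over matchings. We write $\pi(i)[S]$ for the probability that agent $i$'s partner lies in $S$.

\subsection{Preferences}

A \emph{profile} gives each doctor a strict ranking of the hospitals, and each hospital a strict ranking of the clusters. This captures the \emph{strictly individually fair} hospital preferences of \cite{KRY22}: of such preferences, only the order of the clusters matters below. A \emph{prefix} of a list is the set of its first $r$ entries, for some $r\ge0$.

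In the constructions, ``$i: h_1,h_2$'' means that $i$ ranks $h_1$ first and $h_2$ second. Lists that are omitted, or shown only in part, are completed in an arbitrary fixed way.

\subsection{Stability and Fairness}

\begin{definition}[Stability]
A doctor $i$ and a hospital $h$ \emph{block} a matching if $i$ prefers $h$ to her partner, and $h$ strictly prefers $i$'s cluster to the cluster that holds it. A matching with no blocking pair is \emph{stable}. An allocation is \emph{$\tau$-stable} if it yields a stable matching with probability at least $1-\tau$.
\end{definition}

For strictly individually fair preferences, this is the $\tau$-contract stability of \cite{KRY22}.

\begin{definition}[Fairness]
The \emph{envy} of doctor $i$ towards doctor $i'$ is
\[
\envy(i,i')=\max_S\big(\pi(i')[S]-\pi(i)[S]\big),
\]
where $S$ ranges over the prefixes of $i$'s list. An allocation is \emph{$\delta$-PIIF} if $\envy(i,i')\le\delta$ for all similar $i,i'$. The \emph{envy within} a pair $\{a,b\}$ is the larger of $\envy(a,b)$ and $\envy(b,a)$.
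\end{definition}

The definition in \cite{KRY22} asks that $\pi(i)$ stochastically dominate some distribution within total variation distance $\delta$ of $\pi(i')$. The two are equivalent. If such a distribution exists, then clearly $\envy(i,i')\le\delta$. Conversely, if $\envy(i,i')\le \delta$, we obtain one from $\pi(i')$ by moving its top $\delta$ of mass, in $i$'s order, to $i$'s last hospital.

\subsection{Mechanisms and Truthfulness}

A \emph{mechanism} for a proto-metric is any function from profiles to allocations. It is $\tau$-stable, or $\delta$-PIIF, if its output has that property on every profile.

\begin{definition}[Truthfulness]
A mechanism is \emph{$\eps$-truthful} if the following holds for every profile, every doctor $i$ and every prefix $S$ of her list. If $\pi$ is the output, and $\pi'$ is the output after $i$ alone changes her list, then $\pi'(i)[S]\le\pi(i)[S]+\eps$. Being \emph{$\eps$-truthful for hospitals} is defined in the same way, with a hospital in place of $i$.
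\end{definition}

Equivalently, no lie gains more than $\eps$ in expectation, for any utility function with values in $[0,1]$ that is consistent with the true list. We say \emph{stable}, \emph{PIIF} (or \emph{fair}) and \emph{truthful} when the parameter is zero. The next claim is immediate from the definitions.

\begin{claim}[Common prefixes]\label{clm:prefix}
\begin{enumerate}
\item In a $\delta$-PIIF allocation, if $S$ is a prefix for two similar doctors, then their probabilities of $S$ differ by at most $\delta$.
\item In an $\eps$-truthful mechanism, if a doctor switches between two lists that both have $S$ as a prefix, then her probability of $S$ changes by at most $\eps$. The same holds for a hospital if the mechanism is $\eps$-truthful for hospitals.
\end{enumerate}
\end{claim}

The following claim lets us embed a construction in any metric that has additional clusters.

\begin{claim}[Submarkets]\label{clm:sub}
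Divide the market into parts, each consisting of some whole clusters and as many hospitals as they have doctors. If every agent ranks its own part above all others, then every stable matching restricts to a stable matching of each part.
\end{claim}

\begin{proof}
If a doctor is matched outside her part, then so is some hospital in her part, and these two block.
\end{proof}

We use two classical results. For strict preferences on both sides, the Gale-Shapley algorithm outputs a stable matching \cite{GS62}, and no proposer can obtain a better partner by misreporting \cite{DF81,Rot82}. By the Birkhoff--von Neumann theorem, every doubly stochastic matrix is the matrix of marginals of some allocation.

\section{Truthfulness and Stability Force Envy One Half}\label{sec:envy}

\begin{theorem}\label{thm:envy}
Fix a proto-metric with at least $r\ge1$ pairs and at least $2r$ singletons. For every $\eps$-truthful and $\tau$-stable mechanism, there is a profile on which the envy within $r$ of the pairs averages at least
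\[
\tfrac12-\eps-\tfrac32\tau .
\]
In particular, if the mechanism is $\delta$-PIIF, then $\delta\ge\frac12-\eps-\frac32\tau$.
\end{theorem}

\begin{theorem}\label{thm:stb}
For every proto-metric there is a truthful, stable and $\frac12$-PIIF mechanism. The same holds with truthfulness for hospitals in place of truthfulness for doctors.
\end{theorem}

\subsection{The Lower Bound}

Take a pair $K=\{a,b\}$, singletons $j,z$ and hospitals $A,B,C,Z$, with the lists
\[
a,b:\ A,B,Z,C, \qquad j:\ C,A, \qquad\qquad A:\ j,K,z, \qquad B,C,Z:\ K,j,z .
\]
A member of $K$ \emph{switches} if she uses a list that starts with $A,C$ instead.

\begin{claim}\label{clm:gadget}
If nobody switches, then $K$ holds $A$ in every stable matching. If one member of $K$ switches, then the other member holds $A$ in no stable matching.
\end{claim}

\begin{proof}
Suppose that nobody switches. A member of $K$ at $C$ would prefer $B$ and $Z$. Both rank $K$ first, so $K$ would have to hold three hospitals. Thus $K$ does not hold $C$. Then $j$ holds $C$, since otherwise $(j,C)$ blocks. Finally, $z$ does not hold $A$, since $(a,A)$ would block. So $K$ holds $A$.

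Suppose that $b$ switches and $a$ holds $A$. Then $b$ holds $C$, since otherwise $(b,C)$ blocks. So $j$ holds neither $C$ nor $A$, and $(j,A)$ blocks. The case in which $a$ switches is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:envy}]
Use Claim \ref{clm:sub} to place $r$ copies of this market side by side. In each copy independently, let a uniformly random member of the pair switch.

Fix one copy, and condition on the choices in the others. Let $\pi^0,\pi^a,\pi^b$ be the outputs when nobody, $a$, or $b$ switches in this copy. By Claims \ref{clm:prefix} and \ref{clm:gadget}, the envy within the pair under $\pi^b$ is at least
\[
\pi^b(b)[A]-\pi^b(a)[A]\ \ge\ \pi^0(b)[A]-\eps-\tau .
\]
Likewise, under $\pi^a$ it is at least $\pi^0(a)[A]-\eps-\tau$. Since $\pi^0(a)[A]+\pi^0(b)[A]\ge1-\tau$, the expected envy within this pair is at least $\frac12-\eps-\frac32\tau$. This holds for each copy, so some profile attains the bound on average over the copies.
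\end{proof}

\subsection{A Single Lottery Is Optimal}

The mechanism is the familiar single tie-breaking rule from school choice; see \cite{APR09}.

\begin{proof}[Proof of Theorem \ref{thm:stb}]
Draw one uniformly random order of the doctors, and let every hospital use it within every cluster. Run Gale-Shapley with the strategic side proposing. The order does not depend on the reports, so the mechanism is truthful for that side. The output is stable for the refined preferences, and hence for the original ones.

Let $i,i'$ be similar, and let $S$ be a prefix of $i$'s list. If $i'$ is matched in $S$ and $i$ is not, then $i'$ precedes $i$ in the random order. Otherwise $i$ and the hospital of $i'$ would block under the refined preferences. Hence $\pi(i')[S]-\pi(i)[S]\le\frac12$.
\end{proof}

\section{The Exact Manipulability of Fair and Stable Mechanisms}\label{sec:manip}

\begin{theorem}\label{thm:manip}
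Fix a pair metric with $k\ge1$ pairs and at least two singletons. There is a profile on which, under every $\delta$-PIIF and $\tau$-stable mechanism, each of $n-2k-1$ singletons can raise the probability of her first choice by at least
\[
1-2^{-k}-2^k(\delta+\tau)-2\tau
\]
by changing only her own list. If $\delta=\tau=0$, the probability rises from $0$ to at least $1-2^{-k}$.
\end{theorem}

\begin{theorem}\label{thm:cutoff}
For every proto-metric with clusters of size at most $s$, there is a PIIF and stable mechanism that is $(1-s^{-n})$-truthful. For a pair metric with $k$ pairs, the same mechanism is $(1-2^{-k})$-truthful.
\end{theorem}

\subsection{The Lower Bound}

Let $m=n-2k-1\ge1$. The pairs are $K_g=\{a_g,b_g\}$ for $1\le g\le k$, and the singletons are $j_1,\dots,j_m$ and $z$. The hospitals are
\[
A_1,\dots,A_{k+1},\qquad B_1,\dots,B_k,\qquad C_2,\dots,C_m,\qquad Z .
\]
We also write $C_1=B_k$ and $C_{m+1}=A_1$. The true lists are as follows, and $Z$ ranks $z$ last.
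\begin{align*}
a_g&:\ A_g,B_1,\dots,B_k, & A_1&:\ j_m,K_1, & B_g&:\ K_1,\dots,K_k,j_1,\\
b_g&:\ A_g,A_{g+1}, & A_g&:\ K_{g-1},K_g\quad(2\le g\le k), & C_t&:\ j_{t-1},j_t\quad(2\le t\le m),\\
j_t&:\ C_t,C_{t+1}, & A_{k+1}&:\ K_k. &&
\end{align*}
The \emph{lie} of $j_t$ is a list that starts with $C_t,Z$.

\paragraph{Proof outline.} Claim \ref{clm:types} sorts the stable matchings into $k+2$ types. Claim \ref{clm:ends} shows that the truth excludes the last type and that a lie excludes the first. Claim \ref{clm:halving} shows that fairness nearly determines the probabilities of the rest.

\begin{claim}\label{clm:types}
Suppose that at most one $j_t$ lies. Every stable matching has a \emph{type} $r\in\{0,\dots,k+1\}$ such that, for every $g\le k$,
\[
a_g\text{ holds }A_g\iff r=g,\qquad\qquad b_g\text{ holds }A_g\iff r>g .
\]
Moreover, $B_k$ is held by a pair if and only if $r\in\{0,k+1\}$.
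\end{claim}

\begin{proof}
If $b_g$ does not hold $A_g$, then $K_g$ holds $A_{g+1}$, since otherwise $(b_g,A_{g+1})$ blocks. In particular, each pair holds at most one $B$-hospital.

If $a_g$ does not hold $A_g$, then $K_g$ holds a $B$-hospital. Otherwise the other $k-1$ pairs leave some $B$-hospital to a singleton, and $a_g$ blocks with it.

So each pair $K_g$ is in one of three states:
\begin{itemize}
\item[$\alpha$:] $a_g$ holds $A_g$ and $b_g$ holds $A_{g+1}$;
\item[$\beta$:] $b_g$ holds $A_g$ and $a_g$ holds a $B$-hospital;
\item[$\omega$:] the pair holds $A_{g+1}$ and a $B$-hospital.
\end{itemize}
Let $g<k$. If $K_g$ is in state $\alpha$ or $\omega$, then it holds $A_{g+1}$, so $K_{g+1}$ is in state $\omega$. If $K_g$ is in state $\beta$, then $K_{g+1}$ is not in state $\omega$, since $(b_{g+1},A_{g+1})$ would block. The sequence of states is therefore $\omega^k$ (type $0$), $\beta^{r-1}\alpha\,\omega^{k-r}$ for some $1\le r\le k$ (type $r$), or $\beta^k$ (type $k+1$).

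In types $0$ and $k+1$, the pairs hold all the $B$-hospitals. In the other types, exactly one $B$-hospital is held by a singleton. If it were not $B_k$, then some pair $K_g$ would hold $B_k$. Doctor $a_g$ would be at $B_k$ or $A_{g+1}$, and would block with the singleton's hospital.
\end{proof}

\begin{claim}\label{clm:ends}
In a stable matching of type $1,\dots,k$, every $j_t$ holds $C_t$. On the true profile, type $k+1$ does not occur, and in type $0$ no $j_t$ holds $C_t$. If one $j_t$ lies, type $0$ does not occur.
\end{claim}

\begin{proof}
Stability gives two rules.
\begin{itemize}
\item[(i)] For $t\ge2$, if $j_{t-1}$ does not hold $C_t$, then $j_t$ does. If no pair holds $C_1$, then $j_1$ does.
\item[(ii)] A truthful $j_t$ holds $C_t$ or $C_{t+1}$, because $C_{t+1}$ ranks her first.
\end{itemize}
In types $1,\dots,k$ no pair holds $C_1$, and the first statement follows from (i) by induction.

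In types $0$ and $k+1$ a pair holds $C_1$. On the true profile, (ii) then places every $j_t$ at $C_{t+1}$. In particular $j_m$ holds $A_1$, which is impossible in type $k+1$.

Now let $j_t$ lie, and suppose that the type is $0$. Applying (ii) to $j_1,\dots,j_{t-1}$ shows that $j_t$ does not hold $C_t$. Hospital $Z$ is held neither by a pair nor by any of the truthful doctors among $j_1,\dots,j_m$. It is not held by $z$, since $(j_t,Z)$ would block. So $j_t$ holds $Z$, and by (i) the doctors $j_{t+1},\dots,j_m$ hold their first choices. Thus $A_1$ is held neither by $j_m$ nor by $K_1$, and $(a_1,A_1)$ blocks.
\end{proof}

We state the last step abstractly, because Section \ref{sec:hospitals} uses it again.

\begin{claim}\label{clm:halving}
Let $p_0,\dots,p_{k+1}\ge0$ have sum in $[1-\tau,1]$, and suppose that
\begin{equation}\label{eq:balance}
\Big|\,p_g-\sum_{r>g}p_r\Big|\le\gamma\qquad\text{for all }1\le g\le k .
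\end{equation}
Let $p=p_1+\dots+p_k$. If $p_{k+1}=0$, then $p\le(2^k-1)\gamma$. If $p_0=0$, then $p\ge1-2^{-k}-\gamma-\tau$.
\end{claim}

\begin{proof}
Put $y_g=\sum_{r\ge g}p_r$, so that $p=y_1-y_{k+1}$. Condition \eqref{eq:balance} says that $|y_g-2y_{g+1}|\le\gamma$. Multiplying by $2^{g-1}$ and summing gives
\[
|y_1-2^ky_{k+1}|\le(2^k-1)\gamma .
\]
If $p_{k+1}=0$, this is the first bound. If $p_0=0$, then $y_1\ge1-\tau$, while $y_{k+1}\le2^{-k}+\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manip}]
Consider the true profile, or the profile in which $j_t$ lies. Let $p_r$ be the probability that the output is stable and of type $r$. Doctors $a_g$ and $b_g$ both rank $A_g$ first, so their probabilities of $A_g$ differ by at most $\delta$. Unstable matchings contribute between $0$ and $\tau$ to each. By Claim \ref{clm:types}, condition \eqref{eq:balance} holds with $\gamma=\delta+\tau$.

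By Claims \ref{clm:ends} and \ref{clm:halving}, $j_t$ gets $C_t$ with probability at most $(2^k-1)\gamma+\tau$ on the true profile. When she lies, she gets it with probability at least $1-2^{-k}-\gamma-\tau$. Subtracting gives the theorem.
\end{proof}

\subsection{Fractional Deferred Acceptance via Cutoffs}

The mechanism for Theorem \ref{thm:cutoff} is fractional deferred acceptance \cite{KU15}. We describe its outcome through cutoffs, in the style of Azevedo and Leshno \cite{AL16}, and prove everything we need from this description.

Let $L$ be the number of clusters. Hospital $h$ numbers them from $1$ (worst) to $L$ (best), and $\lambda_h(i)$ denotes the number of $i$'s cluster. A \emph{cutoff vector} $c\in[0,L]^{\Hs}$ gives doctor $i$ the \emph{cap}
\[
u_{ih}(c)=\min\{1,\max\{0,\lambda_h(i)-c_h\}\}
\]
at hospital $h$. Each doctor goes down her list, taking as much of each hospital as her cap allows, until she has used up her \emph{budget} $w_i$. Her \emph{demand} for a listed hospital $h$ is therefore
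\[
x_{ih}(c)=\min\Big\{u_{ih}(c),\ \max\Big\{0,\ w_i-\sum_{h'\text{ listed before }h}u_{ih'}(c)\Big\}\Big\} .
\]
In the mechanism, all lists are complete and all budgets are $1$. In the analysis, one doctor may have a shorter list and a smaller budget. Her demand for unlisted hospitals is zero.

The \emph{load} of $h$ is $\ell_h(c)=\sum_ix_{ih}(c)$, and $c$ is \emph{feasible} if all loads are at most $1$. Loads are continuous in $c$. The formula for the demand shows that, whenever $c\le c'$,
\begin{equation}\label{eq:mono}
\ell_h(c)\le\ell_h(c')\ \text{ for every $h$ with }c_h=c'_h,
\qquad\text{and}\qquad
\sum_h\ell_h(c)\ge\sum_h\ell_h(c') .
\end{equation}
The second inequality holds because a doctor's total demand is the minimum of her budget and the sum of her caps at the hospitals she lists.

\begin{claim}\label{clm:least}
The feasible vectors are closed under coordinatewise minimum, and there is a least one, $c^*$. If $c^*_h>0$, then $\ell_h(c^*)=1$. Every doctor with a complete list and budget $1$ has total demand $1$ at $c^*$.
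\end{claim}

\begin{proof}
Closure under minimum follows from \eqref{eq:mono}. The feasible set is compact and contains $(L,\dots,L)$, so a feasible vector with the smallest coordinate sum is the least one. If $c^*_h>0$ and $\ell_h(c^*)<1$, then lowering $c^*_h$ slightly preserves feasibility, a contradiction.

Suppose that a doctor with a complete list and budget $1$ demands less than $1$. Then all her caps are below $1$, so all cutoffs are positive and the total load is $n$. But the total demand is less than $n$.
\end{proof}

\paragraph{The mechanism.} Take the least feasible vector $c^*$. By Claim \ref{clm:least}, the matrix $x(c^*)$ is doubly stochastic. Output an allocation with these marginals.

\begin{lemma}\label{lem:fairstable}
The mechanism is PIIF and stable.
\end{lemma}

\begin{proof}
If $S$ is a prefix of $i$'s list, then $\pi(i)[S]=\min\{1,\sum_{h\in S}u_{ih}(c^*)\}$. A similar doctor has the same caps, so she receives no more of $S$.

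Suppose that, in a matching of positive probability, $i$ prefers $h$ to her partner and $i'$ holds $h$. Doctor $i$ has positive demand after $h$, so $u_{ih}(c^*)<1$. Also $u_{i'h}(c^*)>0$. Hence $\lambda_h(i')>c^*_h>\lambda_h(i)-1$. So $\lambda_h(i')\ge\lambda_h(i)$, and $(i,h)$ does not block.
\end{proof}

\subsection{Bounding the Gain from a Lie}

Fix a profile, a doctor $j$ and a prefix $S$ of her list. In the \emph{truncated market}, $j$ lists only $S$, in her true order, and has budget $1$. Let $c^\circ$ be the least feasible vector of this market, and let $\rho$ be $j$'s total demand at $c^\circ$. The next lemma adapts the truncation argument of Hatfield and Milgrom \cite{HM05} to fractional demands.

\begin{lemma}\label{lem:trunc}
No report gives $j$ a hospital in $S$ with probability more than $\rho$. If $\rho=1$, then her true list gives her a hospital in $S$ with probability $1$.
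\end{lemma}

\begin{proof}
Suppose that some report gives probability $\rho'>\rho$, and let $c'$ be the cutoff vector chosen for that report. Consider the auxiliary market in which $j$ lists only $S$, in the reported order, and has budget $\rho'$.

At $c'$, her demand in the auxiliary market is the restriction to $S$ of her demand under the report. So $c'$ is feasible there, with total load $n-1+\rho'$. At $c^\circ$, her caps on $S$ sum to $\rho$, because $\rho<1$. She therefore takes all of them in both the auxiliary and the truncated market. So $c^\circ$ has the same loads in these two markets, with total $n-1+\rho$.

From now on we work in the auxiliary market. The vector $c=\min\{c',c^\circ\}$ is feasible. We claim that $\ell_h(c)\le\ell_h(c^\circ)$ for every $h$. If $c^\circ_h>0$, the right side is $1$. If $c^\circ_h=0$, then $c_h=c^\circ_h$, and \eqref{eq:mono} applies. So the total load at $c$ is at most $n-1+\rho$. But $c\le c'$, so by \eqref{eq:mono} it is at least $n-1+\rho'$, a contradiction.

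If $\rho=1$, then restoring the rest of $j$'s list does not change her demand at $c^\circ$. So $c^\circ$ is feasible on the true profile, and $c^*\le c^\circ$. Her caps on $S$ at $c^*$ therefore sum to at least $1$.
\end{proof}

\begin{lemma}\label{lem:grain}
Suppose that $\rho<1$. If all clusters have size at most $s$, then $1-\rho\ge s^{-n}$. Under a pair metric with $k$ pairs, $1-\rho\ge2^{-k}$.
\end{lemma}

\begin{proof}
We work in the truncated market, at $c^\circ$.

\emph{A linear system.} For $i\ne j$, let $e(i)$ be the last hospital on $i$'s list for which her demand is positive, and let $z_i$ be that demand. For $j$, let $e(j)$ be a dummy symbol placed at the end of her list, and let $z_j=1-\rho$. All the $z_i$ are positive.

Let $U_h$ be the set of doctors $i$ who list $h$ before $e(i)$ and have a positive cap at $h$. Let $\F=\{h:U_h\ne\emptyset\}$. A doctor in $U_h$ takes her whole cap at $h$, and this cap lies strictly between $0$ and $1$. At most one cluster has such a cap. So for $h\in\F$, the doctors in $U_h$ are similar and have a common cap $q_h$. Moreover, $c^\circ_h$ is not an integer. It is thus positive, and $\ell_h(c^\circ)=1$. We obtain
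\begin{equation}\label{eq:system}
z_i+\sum_{h:\,i\in U_h}q_h=1\quad(i\in\D),
\qquad\qquad
|U_h|\,q_h+\sum_{i:\,e(i)=h}z_i=1\quad(h\in\F) .
\end{equation}
Define $Q_{i'i}=1/|U_{e(i')}|$ if $e(i')\in\F$ and $i\in U_{e(i')}$, and $Q_{i'i}=0$ otherwise. Eliminating the $q_h$ from \eqref{eq:system} gives
\begin{equation}\label{eq:reduced}
z_i-\sum_{i'}z_{i'}Q_{i'i}=1-\sum_{h:\,i\in U_h}\frac1{|U_h|}\qquad(i\in\D) .
\end{equation}

\emph{The spectral radius of $Q$ is below $1$.} Row $i'$ of $Q$ sums to $1$ if $e(i')\in\F$, and to $0$ otherwise. So the spectral radius is at most $1$. Suppose that it equals $1$. By the Perron--Frobenius theorem, there is a nonzero row vector $v\ge0$ with $vQ=v$. Summing the coordinates of this equation shows that $v_i=0$ whenever $e(i)\notin\F$. Hence the numbers
\[
\Delta_h=\frac1{|U_h|}\sum_{i:\,e(i)=h}v_i\qquad(h\in\F)
\]
are nonnegative and not all zero.

Lower each $c^\circ_h$ with $h\in\F$ by $\theta\Delta_h$, for a small $\theta>0$. The only cap at $h$ that changes is $q_h$, which grows by $\theta\Delta_h$. Before reaching $e(i)$, doctor $i$ now takes an additional
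\[
\theta\sum_{h:\,i\in U_h}\Delta_h=\theta\,(vQ)_i=\theta v_i .
\]
Her remainder at $e(i)$ becomes $z_i-\theta v_i$. This is still positive and, for $i\ne j$, still within her cap. The load of $h\in\F$ changes by $\theta|U_h|\Delta_h-\theta\sum_{i:e(i)=h}v_i=0$, and the other loads do not change. So we have found a smaller feasible vector, a contradiction.

Since the spectral radius is below $1$ and $Q$ is nonnegative,
\[
\det(I-Q)=\exp\Big(-\sum_{r\ge1}\frac{\operatorname{tr}(Q^r)}r\Big)\in(0,1] .
\]

\emph{Denominators.} System \eqref{eq:system} has integer coefficients and integer right-hand sides. By the Schur complement formula, its determinant is $\det(I-Q)\prod_{h\in\F}|U_h|$, which is a positive integer of size at most $s^n$. By Cramer's rule, the positive number $z_j$ is at least $s^{-n}$.

For a pair metric we use \eqref{eq:reduced}. Fractions arise there only from hospitals $h$ for which $U_h$ is a whole pair $\{a,b\}$. These contribute the same terms, with coefficient $\frac12$, to the equations of $a$ and of $b$, and nothing to any other equation. For each pair, subtract $b$'s equation from $a$'s, and then double $b$'s equation. The resulting system is integral, and its determinant is $2^k\det(I-Q)\le2^k$. Hence $z_j\ge2^{-k}$.
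\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
The mechanism is PIIF and stable by Lemma \ref{lem:fairstable}. By Lemma \ref{lem:trunc}, a lie gains nothing on $S$ if $\rho=1$, and gains at most $\rho$ otherwise. Lemma \ref{lem:grain} bounds $\rho$ in the second case.
\end{proof}

\subsection{Consequences for Approximate Guarantees}

\begin{corollary}\label{cor:approx}
Let $0<\delta+\tau<1$ and $k=\lceil\frac12\log_2\frac1{\delta+\tau}\rceil$. Under a pair metric with $k$ pairs and at least two singletons, every $\eps$-truthful, $\delta$-PIIF and $\tau$-stable mechanism has $\eps\ge1-3\sqrt{\delta+\tau}-2\tau$.
\end{corollary}

\begin{proof}
With $\gamma=\delta+\tau$, we have $2^{-k}\le\sqrt\gamma$ and $2^k\gamma\le2\sqrt\gamma$. Apply Theorem \ref{thm:manip}.
\end{proof}

For a single pair we obtain the whole trade-off between truthfulness and fairness.

\begin{corollary}\label{cor:onepair}
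Under a pair metric with one pair and at least two singletons, a stable, $\eps$-truthful and $\delta$-PIIF mechanism exists if and only if $\eps+\delta\ge\frac12$.
\end{corollary}

\begin{proof}
Necessity is Theorem \ref{thm:envy}. For sufficiency, run the mechanism of Theorem \ref{thm:cutoff} with probability $\min\{1,2\eps\}$, and that of Theorem \ref{thm:stb} otherwise.
\end{proof}

\section{Truthfulness and Fairness Force Instability}\label{sec:instab}

\begin{theorem}\label{thm:instab}
Fix a proto-metric with at least $k\ge1$ pairs and at least one singleton. Every $\eps$-truthful and $\delta$-PIIF mechanism has a profile on which its output is stable with probability at most $1/k+8\eps+4\delta$.
\end{theorem}

\begin{theorem}\label{thm:many}
Let $n=5t$, and let the clusters have sizes $2t$, $2t$ and $t$. Every truthful and PIIF mechanism has a profile on which the expected number of blocking pairs is at least $n^2/900$.
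\end{theorem}

\begin{theorem}\label{thm:shift}
For every proto-metric there is a truthful and PIIF mechanism whose output, on every profile, is stable with probability at least $1/n$.
\end{theorem}

\subsection{The Probability of a Stable Outcome}

Take pairs $K_1,\dots,K_k$ and a singleton $z$. The hospitals are $A$ and $k$ blocks $X_0,\dots,X_{k-1}$ of two hospitals each. Put $X_k=\emptyset$. A block in a doctor's list stands for its two hospitals in a fixed order. The base profile $P$ is
\begin{align*}
\text{both members of }K_g&:\ X_g,A,X_{g-1}, & A&:\ K_1,\dots,K_k,z,\\
\text{hospitals of }X_g&:\ K_{g+1},K_g\quad(1\le g<k), & \text{hospitals of }X_0&:\ K_k,\dots,K_1,z .
\end{align*}
In the profile $P^g$, both members of $K_g$ use the list $X_g,A,X_0$ instead.

\begin{claim}\label{clm:capture}
In every stable matching of $P^g$, the pair $K_g$ holds $A$.
\end{claim}

\begin{proof}
For $r>g$, both members of $K_r$ are matched in $X_r\cup\{A\}\cup X_{r-1}$. Otherwise one of them prefers both hospitals of $X_{r-1}$ to her own. These rank $K_r$ first, and the other member of $K_r$ holds at most one of them, so there is a blocking pair.

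Thus no hospital of $X_0$ is held by a cluster that it ranks above $K_g$. The same argument now places both members of $K_g$ in $X_g\cup\{A\}\cup X_0$.

If $g\ge2$, then $K_g$ holds no hospital of $X_{g-1}$, so by stability $K_{g-1}$ holds both. Repeating this, $K_r$ holds $X_r$ for all $1\le r<g$.

The pairs $K_g,\dots,K_k$ have $2(k-g)+2$ members, and $X_g\cup\dots\cup X_k\cup\{A\}$ has only $2(k-g)+1$ hospitals. So a member of $K_g$ is matched in $X_0$. She prefers $A$, so $A$ is held by one of $K_1,\dots,K_g$. By the previous paragraph, it is held by $K_g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:instab}]
Embed this market using Claim \ref{clm:sub}. Let $\pi$ be the output on $P$. Choose $g$ such that $K_g=\{a,b\}$ holds $A$ with probability at most $1/k$ under $\pi$. Let $\pi^g$ be the output on $P^g$, and let $\pi'$ be the output when only $b$ uses her list from $P^g$.

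The sets $X_g$ and $X_g\cup\{A\}$ are prefixes for $a$ and $b$ in all three profiles. The probability of $A$ is the difference between the probabilities of these two sets. By Claim \ref{clm:prefix},
\[
\pi^g(a)[A]\ \le\ \pi'(a)[A]+2\eps\ \le\ \pi'(b)[A]+2\eps+2\delta\ \le\ \pi(b)[A]+4\eps+2\delta .
\]
Symmetrically, $\pi^g(b)[A]\le\pi(a)[A]+4\eps+2\delta$. So under $\pi^g$, the pair $K_g$ holds $A$ with probability at most $1/k+8\eps+4\delta$. Claim \ref{clm:capture} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shift}]
Identify the hospitals with the integers modulo $n$. Compute a stable matching, draw a uniformly random residue, and add it to every doctor's hospital. Each doctor's hospital is uniformly distributed whatever is reported, so the mechanism is truthful and PIIF. With probability $1/n$ the residue is zero.
\end{proof}

\subsection{The Number of Blocking Pairs}

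\begin{proof}[Proof of Theorem \ref{thm:many}]
Let $|K_1|=|K_2|=2t$ and $|K_0|=t$. Divide the hospitals into blocks $X,T,W$ of sizes $2t,t,2t$. Hospitals in $T$ rank $K_1,K_2,K_0$, and all others rank $K_2,K_1,K_0$. Members of $K_1$ rank $X,T,W$. Members of $K_2$ rank $T,X,W$ in profile $P$, and $T,W,X$ in profile $P'$.

Let $u$ be the number of hospitals of $T$ held by $K_2$. Move from $P$ to $P'$ one doctor at a time. By Claim \ref{clm:prefix}, at every step all members of $K_2$ have the same probability of $T$, and the doctor who changes her list keeps hers. So $\mathbb{E}[u]$ is the same on $P$ and $P'$. There are two cases.

\begin{enumerate}
\item $\mathbb{E}[u]\ge t/2$. Consider any matching on $P$. At least $t$ doctors of $K_1\cup K_2$ are in $W$. Those from $K_1$ block with the $u$ hospitals of $T$ held by $K_2$. Those from $K_2$ block with every hospital of $X$ not held by $K_2$, and there are at least $u$ of these. So there are at least $tu$ blocking pairs, and at least $t^2/2$ in expectation.

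\item $\mathbb{E}[u]<t/2$. Consider any matching on $P'$, and put $v=t-u$. Let $v_0$ and $v_1$ count the hospitals of $T$ held by $K_0$ and $K_1$. Let $y_0$ and $y_2$ count the hospitals of $X$ held by $K_0$ and $K_2$. Then $v=v_0+v_1$ and $y_0+y_2\ge v_1$.

The members of $K_2$ outside $T$ form at least $tv_0\ge v_0^2$ blocking pairs with $T$. The members of $K_1$ in $T$ form at least $v_1y_0$ blocking pairs with $X$. The members of $K_2$ in $X$ form at least $y_2^2$ blocking pairs with $W$, since at least $y_2$ hospitals of $W$ are not held by $K_2$.

Either $v_0\ge v/3$, or else $v_1\ge2v/3$ and $\max\{y_0,y_2\}\ge v/3$. In both cases there are at least $v^2/9$ blocking pairs. By Jensen's inequality, their expected number is at least $(t/2)^2/9=n^2/900$. \qedhere
\end{enumerate}
\end{proof}

\section{Impossibility Results for the Hospitals' Incentives}\label{sec:hospitals}

When the hospitals propose, Gale-Shapley is truthful for them. One might hope that the hospitals-first algorithm of \cite{KRY22}, or some other fair mechanism, inherits this property. The lower bounds $1/2$ and $1-2^{-k}$ hold here as well, and the first is tight by Theorem \ref{thm:stb}. In this section we assume nothing about the doctors' incentives. Both constructions are embedded using Claim \ref{clm:sub}.

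\begin{theorem}\label{thm:hosp-envy}
Fix a proto-metric with at least one pair and at least three singletons. If a mechanism is $\eps$-truthful for hospitals, $\delta$-PIIF and $\tau$-stable, then $\delta\ge\frac12-\eps-\frac52\tau$.
\end{theorem}

\begin{proof}
Take a pair $K=\{a,b\}$, singletons $j,z_B,z_C$ and hospitals $A,A',B,C,Z$, with the lists
\begin{align*}
a&:\ A,A',B, & b&:\ A,A',C, & j&:\ B,C,A', & z_B&:\ B, & z_C&:\ C,\\
A&:\ K, & A'&:\ j,K, & B&:\ K,z_B,j, & C&:\ K,z_C,j. &&
\end{align*}
In a stable matching, $K$ holds $A$. Doctor $j$ holds neither $B$ nor $C$, since $z_B$ or $z_C$ would block. So she holds $A'$. If $a$ holds $A$ then $b$ holds $C$, and if $b$ holds $A$ then $a$ holds $B$. Hence one of $B,C$ is held by $K$ with probability at least $(1-\tau)/2$. Suppose that it is $C$. The other case is the same, with $a,b$ and $B,C$ exchanged.

Change the list of $C$ to $K,j$. By Claim \ref{clm:prefix}, $K$ still holds $C$ with probability at least $(1-\tau)/2-\eps$.

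In every stable matching of the new profile, $a$ is matched in $S=\{A,A'\}$. Otherwise $b$ holds $A$ and $j$ holds $A'$. Since $j$ prefers $C$, it must be held by $K$, and hence by $a$. But then $(a,B)$ blocks. So stable matchings satisfy
\[
\mathbf 1[a\text{ is in }S]-\mathbf 1[b\text{ is in }S]\ \ge\ \mathbf 1[K\text{ holds }C] .
\]
Other matchings violate this inequality by at most $2$. Taking expectations gives $\envy(b,a)\ge(1-\tau)/2-\eps-2\tau$.
\end{proof}

\begin{theorem}\label{thm:hosp-manip}
Fix a proto-metric with at least $k\ge1$ pairs and at least two singletons. If a mechanism is $\eps$-truthful for hospitals, $\delta$-PIIF and $\tau$-stable, then $\eps\ge1-2^{-k}-2^k(\delta+\tau)-2\tau$.
\end{theorem}

\begin{proof}
Take pairs $K_g=\{a_g,b_g\}$ for $1\le g\le k$ and singletons $j,z$, and write $K_0=\{j\}$. The hospitals are $A_1,\dots,A_k$, $A'_1,\dots,A'_{k+1}$ and $C$. For $1\le g\le k$, the lists are
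\begin{align*}
a_g&:\ A_g,A'_g,C, & b_g&:\ A_g,A'_g,A'_{g+1}, & j&:\ C,A'_1, & z&:\ C,\\
A_g&:\ K_g, & A'_g&:\ K_{g-1},K_g, & A'_{k+1}&:\ K_k, & C&:\ K_1,\dots,K_k,j,z .
\end{align*}
The lie of $C$ exchanges $j$ and $z$.

Consider a stable matching of either profile. Each pair $K_g$ holds $A_g$. Call its other member the \emph{spare}. If the spare does not hold $A'_g$, then $K_{g-1}$ does. So the pairs $K_g$ that do not hold $A'_g$ are $K_1,\dots,K_r$ for some $r\ge0$, and $K_g$ holds $A'_{g+1}$ for $0\le g<r$. Hospital $C$ is therefore held by $K_r$ or by a singleton. For $1\le g<r$ the spare is $b_g$, since $a_g$ would block with $C$.

We assign types as follows. If $r=0$, the type is $0$. If $r\ge1$ and the spare of $K_r$ is $a_r$, then she holds $C$, and the type is $r$. If the spare is $b_r$, then she holds $A'_{r+1}$. This forces $r=k$, and the type is $k+1$.

Thus $a_g$ misses the common prefix $\{A_g,A'_g\}$ exactly in type $g$, and $b_g$ misses it exactly in the types above $g$. As before, the probabilities of the types satisfy \eqref{eq:balance} with $\gamma=\delta+\tau$. Hospital $C$ is held by a pair exactly in types $1,\dots,k$.

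On the true profile, type $k+1$ does not occur: $j$ would hold $A'_1$, $z$ would hold $C$, and $(j,C)$ would block. Under the lie, type $0$ does not occur: $j$ would not hold $A'_1$, so she would hold $C$, and $(z,C)$ would block. By Claim \ref{clm:halving}, the lie raises $C$'s probability of the prefix $\{K_1,\dots,K_k\}$ from at most $(2^k-1)\gamma+\tau$ to at least $1-2^{-k}-\gamma-\tau$.
\end{proof}

\section{Open Questions}\label{sec:open}

Our upper and lower bounds meet when two of the requirements hold exactly, up to a constant factor in the case of the probability of stability with $k=\Theta(n)$. Apart from Corollary \ref{cor:onepair}, we have not determined the trade-off in between. Mixing our three mechanisms achieves every triple with $\eps+2\delta+\tau\ge1$. For stable mechanisms with a small envy $\delta$, in the worst case over all proto-metrics, the optimal $\eps$ therefore lies between $1-3\sqrt\delta$ and $1-2\delta$. Which rate is correct?

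The lie in Theorem \ref{thm:manip} carries a small risk: with probability $2^{-k}$, the liar ends up below her second choice. We do not know whether some fair and stable mechanism rules out lies whose outcome strictly stochastically dominates the truthful one. It would also be interesting to know whether $1-2^{-k}$ can be attained for the hospitals.

\appendix
\section{Generalization to Large Clusters}\label{app:large}

Theorem \ref{thm:cutoff} gives a fair, stable and $(1-n^{-n})$-truthful mechanism for every proto-metric. The next theorem shows that, in the worst case over proto-metrics, the optimal bound is $1-n^{-\Theta(n)}$.

\begin{theorem}
Let $k\ge2$ and $n\ge3k+2$. Suppose that one cluster has size $2k$ and all others are singletons. There is a profile on which, under every PIIF and stable mechanism, some doctor can raise the probability of her first choice from $0$ to at least $1-k^{-k}$.
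\end{theorem}

\begin{proof}
By Claim \ref{clm:sub}, we may take $n=3k+2$. The large cluster is $K=\{a_1,\dots,a_k,b_1,\dots,b_k\}$, and the singletons are $f_0,\dots,f_k$ and $z$. The hospitals are $A_1,\dots,A_{k+1}$, $B_1,\dots,B_k$, $F_1,\dots,F_k$ and $Z$. For $1\le g\le k$, the lists are
\begin{align*}
a_g&:\ A_k,\dots,A_1,B_1,\dots,B_k,Z, & A_g&:\ f_{g-1},K, & B_g,Z&:\ K,f_0,\\
b_g&:\ A_g,F_g,Z, & A_{k+1}&:\ f_k, & F_g&:\ K,f_g,\\
f_g&:\ F_g,A_{g+1}, & f_0&:\ B_k,A_1. &&
\end{align*}
The lie of $f_0$ is $B_k,Z$. Consider a stable matching of either profile.

\emph{Every member of $K$ is matched strictly above $Z$ in her list.} Suppose not. Then $K$ holds $Z$, because $Z$ ranks $K$ first. For each $g$, either $b_g$ holds $A_g$ or $K$ holds $F_g$, which gives $k$ more hospitals. If some $a$-doctor is not matched above $Z$, then $K$ also holds all $k$ of the $B$-hospitals. Otherwise the $a$-doctors hold $k$ hospitals that we have not yet counted. In both cases $K$ holds $2k+1$ hospitals, a contradiction.

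\emph{Types.} For $1\le g\le k$, it follows that $f_g$ holds $F_g$ if $b_g$ holds $A_g$, and holds $A_{g+1}$ otherwise. Also, $A_g$ is held by $f_{g-1}$ or by $K$, since otherwise $(b_g,A_g)$ blocks. So for $2\le g\le k$, the cluster $K$ holds $A_g$ if and only if $b_{g-1}$ holds $A_{g-1}$. This leaves the following types.
\begin{itemize}
\item Type $0$: $f_0$ holds $A_1$, and $K$ holds no $A$-hospital.
\item Type $r$, for $1\le r\le k$: $b_g$ holds $A_g$ for all $g<r$, an $a$-doctor holds $A_r$, and $K$ holds no other $A$-hospital.
\item Type $k+1$: $b_g$ holds $A_g$ for all $g\le k$.
\end{itemize}
In types $1,\dots,k$, stability places the other $a$-doctors at $B_1,\dots,B_{k-1}$, and $f_0$ at $B_k$. In types $0$ and $k+1$, the $a$-doctors hold all the $B$-hospitals. On the true profile, type $k+1$ is blocked by $(f_0,A_1)$. Under the lie, type $0$ is blocked by $(f_0,Z)$.

\emph{Fairness.} Let $p_r$ be the probability of type $r$, and put $y_g=\sum_{r\ge g}p_r$. Doctor $b_g$ gets $A_g$ with probability $y_{g+1}$. She envies no $a$-doctor, so $p_g\le ky_{g+1}$, that is, $y_g\le(k+1)y_{g+1}$. On the true profile $y_{k+1}=0$. Hence $y_1=0$, and $f_0$ never gets $B_k$.

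No $a$-doctor envies $b_g$, so each of them gets the prefix $\{A_k,\dots,A_g\}$ with probability at least $y_{g+1}$. Summing over the $a$-doctors gives $ky_{g+1}\le p_g+\dots+p_k\le y_g$. Hence $y_{k+1}\le k^{-k}$. Under the lie $y_1=1$, so $f_0$ gets $B_k$ with probability $y_1-y_{k+1}\ge1-k^{-k}$.
\end{proof}

\end{document}
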